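\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\GG}{\Gamma^{\rm G}}
\newcommand{\GSCA}{\Gamma^{\rm SCA}_{\boldsymbol q}}
\newcommand{\PSCA}{P^{\rm SCA}_{\beta,\boldsymbol q}}
\newcommand{\tH}{\tilde H}
\newcommand{\qvec}{\boldsymbol q}
\newcommand{\mE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Energy barriers and tunneling for\\ the stochastic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
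\maketitle

\begin{abstract}
Simulated annealing based on single-spin flips has to climb the energy barriers of an Ising Hamiltonian. The stochastic cellular automata (SCA) can jump between any two configurations in one step, and so they might tunnel through those barriers. We show that this depends on the ratio of the pinning parameter $q$ to the largest eigenvalue $\lambda$ of the negated coupling matrix. We prove that (i) if $q\ge\lambda/2$, the standard condition for correctness, then the SCA lowers no barrier by more than the largest cost of one spin flip; (ii) if $q\ge\lambda$, then its optimal cooling constant lies between Hajek's constant and Hajek's constant plus $q$, while for $q=\alpha\lambda$ with $1/2\le\alpha<1$ it can be of larger order; and (iii) for $q=\alpha\lambda$ with any $0<\alpha<1/2$, there are models on which the SCA finds the ground state in polynomial time, while the Glauber dynamics needs exponential time under every temperature schedule.
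\end{abstract}

\section{Introduction and main results}

Many combinatorial optimization problems can be encoded as the search for a ground state of an Ising model. Local search is slow on such problems because good configurations are separated by energy barriers. A natural hope is that an algorithm which changes many spins at once will not have to climb them.

Let $V$ be a set of $n$ vertices, let $J=[J_{x,y}]_{V\times V}$ be a symmetric matrix with zero diagonal, and let $h\in\mathbb R^V$. The Hamiltonian and the cavity fields at $\sigma\in\Omega=\{\pm1\}^V$ are
\begin{equation}\label{eq:H}
H(\sigma)=-\frac12\sigma\cdot J\sigma-h\cdot\sigma,\qquad
\tilde h_x(\sigma)=(J\sigma)_x+h_x ,
\end{equation}
and $\GS=\argmin H$ is the set of ground states. One step of the Glauber dynamics at inverse temperature $\beta$ picks a uniformly random vertex $x$ and gives it a new spin with mean $\tanh(\beta\tilde h_x(\sigma))$.

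For a function $f$ on a discrete hypercube, let $\Phi_f(z,z')$ be the minimum, over single-spin-flip paths from $z$ to $z'$, of the maximum of $f$ along the path. The critical depth of $f$ is
\begin{equation}
\Gamma(f)=\max_z\Big(\min_{z'\in\argmin f}\Phi_f(z,z')-f(z)\Big).
\end{equation}
We write $\GG=\Gamma(H)$. By Hajek's theorem \cite{h88}, single-spin-flip annealing with a schedule $\beta_t\uparrow\infty$ concentrates on $\GS$ from every starting point if and only if $\sum_te^{-\beta_t\GG}=\infty$.

The stochastic cellular automata (SCA) \cite{dss12,source} underlie annealing processors such as \cite{statica}; see also \cite{recent}. Given non-negative pinning parameters $\qvec=\{q_x\}_{x\in V}$, they are defined by
\begin{gather}
\tH(\sigma,\tau)=-\frac12\sigma\cdot J\tau-\frac12h\cdot(\sigma+\tau)
+\frac12\sum_{x\in V}q_x(1-\sigma_x\tau_x),\label{eq:tH}\\
\PSCA(\sigma,\tau)=\frac{e^{-\beta\tH(\sigma,\tau)}}{\sum_{\tau'}e^{-\beta\tH(\sigma,\tau')}}.\label{eq:P}
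\end{gather}
The additive constant is chosen so that $\tH(\sigma,\sigma)=H(\sigma)$. Since $\tH$ is affine in $\tau$, the new spins are independent given $\sigma$, and every transition has positive probability.

Let $\lambda$ be the largest eigenvalue of $-J$. The usual assumption on $\qvec$, due to Okuyama et al.\ \cite{osky19}, is that for some $V_0\subset V$,
\begin{equation}\label{eq:pin}
q_x\ge\begin{cases}
\sum_{y\in V}|J_{x,y}|-\frac12\sum_{y\in V_0}|J_{x,y}|&[x\in V_0],\\[2pt]
\lambda/2&[x\notin V_0].
\end{cases}
\end{equation}
Under this assumption, Fukushima-Kimura et al.\ \cite[Theorem 3.2]{source} proved that SCA annealing converges to the uniform distribution on $\GS$ when
\begin{equation}\label{eq:old}
\beta_t=\frac{\log t}{\Gamma_0},\qquad
\Gamma_0=\sum_{x\in V}\Big(q_x+|h_x|+\sum_{y\in V}|J_{x,y}|\Big).
\end{equation}
They left open whether $\Gamma_0$ is optimal. For convergence to the set $\GS$, the general theory of chains with rare transitions identifies the optimal constant as $\GSCA=\Gamma(\tH)$, the critical depth of $\tH$ on $\Omega\times\Omega$ (Section~\ref{sec:constant}). This formula does not say how the landscape of $\tH$ is related to that of $H$. Our question is: \emph{can the SCA tunnel?} That is, can $\GSCA$ be much smaller than $\GG$?

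Let $J_*=\max_{x,y}|J_{x,y}|$. For constant pinning $q_x\equiv q$, our answer is as follows.
\begin{enumerate}[(i)]
\item If $q\ge\lambda/2$, and more generally under \eqref{eq:pin}, there is no tunneling:
\[
\GSCA\ge\GG-\max_x\sum_y|J_{x,y}|.
\]
If $q\ge(\lambda+J_*)/2$, then $\GSCA\ge\GG$ (Theorem~\ref{thm:no}).
\item If $q\ge\lambda$, then $\GG\le\GSCA\le\GG+q$ (Theorem~\ref{thm:no}). The upper bound fails for $q=\alpha\lambda$ with any $\alpha\in[\frac12,1)$: for max-cut on a dense random graph, $\GSCA$ is of order $n^2$, while $\GG=O(n^{3/2})$ (Theorem~\ref{thm:cut}).
\item If $q=\alpha\lambda$ with any $\alpha\in(0,\frac12)$, tunneling occurs. There are models on which SCA annealing is correct and $\GSCA=O(1)$, although $\GG$ is of order $n$. On these models the SCA finds the ground state in polynomial time, while the Glauber dynamics from a random start needs exponential time under every schedule (Theorem~\ref{thm:yes}).
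\end{enumerate}
Thus the value $\lambda/2$, which was introduced to guarantee that the SCA finds the right answer, is also the exact threshold at which it loses the ability to tunnel.

Parallel annealing has been studied through large deviations since \cite{az92}, and we use the criterion of Trouv\'e \cite{t96a,t96b}. The closest work on barriers is that of Cirillo, Nardi and Spitoni \cite{cn03,cns08}, who computed them for particular ferromagnetic automata on the square lattice. In \cite{cn03} the system leaves the metastable state through an oscillating chessboard phase, and our construction for (iii) uses a similar intermediate state. The role of $q\ge\lambda$ in (ii) goes back to the fact that parallel threshold networks with a positive semidefinite matrix have no two-cycles \cite{gfp85}. We are not aware of an earlier comparison of the two landscapes for general Ising models, or of a proven exponential separation between the SCA and single-spin-flip annealing.

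Statements (i) and (ii) concern the exponents that govern low temperatures. They do not address prefactors, or fast cooling from a random start, where parallel updates may well help. The models in (iii) are designed for the purpose, like the examples that separate quantum from classical annealing \cite{fgg02}, and the degree of the polynomial depends on $\alpha$.

\section{Optimal cooling constant for the SCA}\label{sec:constant}

In this section, we explain why $\GSCA$ is the relevant constant. We start from the reversible case of Trouv\'e's extension of Hajek's theorem \cite{t96a,t96b}; see also \cite{c99}.

\begin{prp}\label{prp:T}
Let $U:\Omega\to\mathbb R$, and let $W:\Omega^2\to\mathbb R\cup\{\infty\}$ be symmetric, with $W(\sigma,\tau)\ge U(\sigma)$ and with the graph $\{W<\infty\}$ connected. Let $\{P_\beta\}$ be transition matrices such that, for some $c>0$ and all $\beta,\sigma,\tau$,
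\[
c\,e^{-\beta(W(\sigma,\tau)-U(\sigma))}\le P_\beta(\sigma,\tau)\le c^{-1}e^{-\beta(W(\sigma,\tau)-U(\sigma))}.
\]
Put $\cM=\argmin U$. For $\sigma\notin\cM$, let $\Psi(\sigma)$ be the minimum of $\max_iW(\sigma_{i-1},\sigma_i)$ over sequences $\sigma=\sigma_0,\dots,\sigma_k$ with $\sigma_k\in\cM$. Let $\Gamma=\max_{\sigma\notin\cM}(\Psi(\sigma)-U(\sigma))$, with $\max\emptyset=0$. Then, for a non-decreasing schedule $\beta_t\to\infty$, the chain $X_t$ with transitions $P_{\beta_t}$ satisfies $\mathbb P(X_t\in\cM)\to1$ for every initial state if and only if $\sum_te^{-\beta_t\Gamma}=\infty$.
\end{prp}

For the Glauber dynamics, $U=H$ and $\Gamma=\GG$. For the SCA, \eqref{eq:P} shows that the hypothesis holds with $c=2^{-n}$, $W=\tH$ and $U(\sigma)=\min_\tau\tH(\sigma,\tau)$. From now on $\cM$ refers to the SCA, so it consists of the configurations that occur in a minimizing pair of $\tH$.

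\begin{prp}
For the SCA, the constant $\Gamma$ in Proposition~\ref{prp:T} equals $\GSCA$.
\end{prp}

\begin{proof}
The change in $\tH(\sigma,\tau)$ caused by flipping $\tau_x$ does not depend on the other spins of $\tau$. Making the flips that lower $\tH$ first, we obtain
\begin{equation}\label{eq:affine}
\Phi_{\tH}\big((\sigma,\tau),(\sigma,\tau')\big)=\tH(\sigma,\tau)\vee\tH(\sigma,\tau'),
\end{equation}
and likewise for the first argument. In particular, pairs $(\sigma,\tau)$ with $\sigma\in\cM$ contribute zero to $\Gamma(\tH)$. For $\sigma\notin\cM$, we claim that
\[
\min_{z\in\argmin\tH}\Phi_{\tH}\big((\sigma,\tau),z\big)=\tH(\sigma,\tau)\vee\Psi(\sigma).
\]
For ``$\le$'', take a sequence attaining $\Psi(\sigma)$. Apply \eqref{eq:affine} and the symmetry of $\tH$ along the pairs $(\sigma_0,\tau),(\sigma_0,\sigma_1),(\sigma_2,\sigma_1),(\sigma_2,\sigma_3),\dots$, ending with a minimizing pair that contains $\sigma_k$. For ``$\ge$'', regard the pairs on a single-spin-flip path as edges of a graph on $\Omega$. Consecutive edges share an endpoint, so these edges connect $\sigma$ to $\cM$. Subtracting $\tH(\sigma,\tau)$ and maximizing over $\tau$ and $\sigma$ finishes the proof.
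\end{proof}

\section{Absence of tunneling for the SCA}\label{sec:no}

In this section, we compare the barriers of $\tH$ and $H$ under \eqref{eq:pin}. We first define the error term.

A triple $\{x,y,z\}$ is \emph{frustrated} if $J_{x,y}J_{y,z}J_{z,x}<0$. For non-empty $Z\subset V$, let
\[
r(Z)=\begin{cases}
\max_y|J_{x,y}|&[Z=\{x\}],\\
\min_{x\ne y\in Z}|J_{x,y}|&[|Z|\ge2\text{ and $Z$ contains no frustrated triple}],\\
0&[\text{otherwise}].
\end{cases}
\]
This function is non-increasing under inclusion. For $\rho\ge0$, put $r_\rho(Z)=(r(Z)-\rho)_+$ and
\begin{equation}
\kappa_\rho=\frac12\max\sum_{k=1}^nr_\rho(\{x_1,\dots,x_k\}),
\end{equation}
where the maximum is over all orderings $x_1,\dots,x_n$ of $V$. Let $\omega$ be the largest size of a clique of the graph $\{J_{x,y}\ne0\}$ that contains no frustrated triple. Since $r(Z)=0$ for $|Z|>\omega$, and $r(\{x_1,\dots,x_k\})\le|J_{x_1,x_k}|$ for $k\ge2$, we have
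\begin{equation}\label{eq:kappa}
\kappa_\rho\le\min\bigg\{\frac\omega2(J_*-\rho)_+,\ \max_x\sum_y|J_{x,y}|\bigg\}.
\end{equation}
The $2\times2$ principal submatrices of $J$ show that $\lambda\ge J_*$. We write $q_{\min}$ and $q_{\max}$ for the smallest and largest pinning parameters.

\begin{thm}\label{thm:no}
Assume \eqref{eq:pin}, and let $\rho=(2q_{\min}-\lambda)_+\wedge\lambda$. Then $\cM=\GS$, and for all $\sigma,\tau\in\Omega$,
\begin{equation}\label{eq:barrier}
\Phi_H(\sigma,\tau)-\kappa_\rho\le\Phi_{\tH}\big((\sigma,\sigma),(\tau,\tau)\big)\le\Phi_H(\sigma,\tau)+q_{\max}.
\end{equation}
Moreover,
\begin{equation}\label{eq:depth}
\GG-\kappa_\rho\le\GSCA\le\GG+q_{\max}+(\lambda-q_{\min})_+\,n.
\end{equation}
In particular, $\GSCA\ge\GG$ if $q_{\min}\ge(\lambda+J_*)/2$, and $\GG\le\GSCA\le\GG+q_{\max}$ if $q_{\min}\ge\lambda$.
\end{thm}

The main point is the lower bound. We extend $H$ and $\tH$ to arguments in the solid cube $[-1,1]^V$ by the formulas \eqref{eq:H} and \eqref{eq:tH}. We will see that the midpoints of a path of pairs trace a continuous path of low energy in this cube. The next proposition rounds such a path to a single-spin-flip path.

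Rounding one point along a concave direction is the idea of pipage rounding \cite{as04}. Rounding a whole path takes two concave directions, much as in the edge property of reverse convex programming \cite{hj80}.

\begin{prp}\label{prp:round}
Let $\rho\ge0$ and $H_\rho(a)=H(a)+\frac\rho2\sum_{x\in V}(1-a_x^2)$. If $\sigma,\tau\in\Omega$ are joined by a continuous path in $[-1,1]^V$ on which $H_\rho\le E$, then $\Phi_H(\sigma,\tau)\le E+\kappa_\rho$.
\end{prp}

\begin{proof}
\emph{Step 1: a low set on each face.} Define $c(V)=0$ and, for $Z\ne V$,
\[
c(Z)=\max_{x\notin Z}\Big(c(Z\cup\{x\})+\tfrac12r_\rho(Z\cup\{x\})\Big),
\]
so that $c(\emptyset)=\kappa_\rho$. For a closed face $F$ of the cube whose set of free coordinates is $Z$, let
\[
f_F(a)=H_\rho(a)-\frac{r_\rho(Z)}2\sum_{x\in Z}a_x^2,\qquad
S_F=\{a\in F:f_F(a)\le E+c(Z)\},
\]
where the subtracted term is zero if $Z=\emptyset$. Let $F'$ be a facet of $F$, obtained by fixing $a_x=\pm1$. By the monotonicity of $r_\rho$, we have $f_{F'}\le f_F+\frac12r_\rho(Z)$ on $F'$. Also, $c(Z\setminus\{x\})\ge c(Z)+\frac12r_\rho(Z)$. Iterating, we obtain
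\begin{equation}\label{eq:nest}
S_F\cap F'\subset S_{F'}\qquad\text{for all faces }F'\subset F.
\end{equation}
Let $S^k$ be the union of the sets $S_F$ with $\dim F\le k$. Then $S^0=\{\zeta\in\Omega:H(\zeta)\le E+\kappa_\rho\}$. The given path lies in $S_{[-1,1]^V}\subset S^n$, so $\sigma,\tau\in S^0$ by \eqref{eq:nest}.

\emph{Step 2: a concave plane.} Suppose that $|Z|\ge2$. The Hessian of $f_F$ on $F$ is $-(J_Z+tI)$, where $J_Z$ is the principal submatrix of $J$ and $t=\rho\vee r(Z)$. We claim that $J_Z+tI$ is positive semidefinite on some two-dimensional subspace $\Pi\subset\mathbb R^Z$.

If $Z$ contains a frustrated triple, the corresponding $3\times3$ submatrix of $J$ has zero trace and negative determinant. It therefore has two positive eigenvalues, and we let $\Pi$ be spanned by their eigenvectors. Otherwise, some pair $x,y\in Z$ has $|J_{x,y}|=r(Z)\le t$, and we let $\Pi$ be its coordinate plane.

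Write $\partial F$ for the relative boundary of $F$. For $a\in S_F$, define
\[
R(a)=\big\{b\in\partial F\cap(a+\Pi):\nabla f_F(a)\cdot(b-a)\le0\big\}.
\]
By concavity, $f_F\le f_F(a)$ on $R(a)$, so $R(a)\subset S_F\cap\partial F$. If $a\in\partial F$, then $a\in R(a)$.

Moreover, $R(a)$ is non-empty and connected. Indeed, if $a+\Pi$ misses the relative interior of $F$, then $R(a)$ is a convex set containing $a$. Otherwise, $\partial F\cap(a+\Pi)$ is the boundary of a convex polygon containing $a$. In that case $R(a)$ is either this whole boundary, or its intersection with a closed half-plane containing $a$, which is an arc or a point.

\emph{Step 3: extending a separation.} Let $A$ be the component of $\sigma$ in $S^0$ under single-spin flips, and suppose that $\tau\notin A$. We show by induction on $k\ge1$ that $S^k$ is a disjoint union of closed sets $\cA\ni\sigma$ and $\cB\ni\tau$. For $k=n$, this contradicts the existence of the path.

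For $k=1$, let $\cA$ be the union of $A$ and the sets $S_F$ over edges $F$ with an endpoint in $A$. Let $\cB$ be the union of $S^0\setminus A$ and the sets $S_F$ over the other edges. A common point would have to be a vertex. By \eqref{eq:nest}, every vertex in $\cA$ belongs to $S^0$, and hence to $A$. No vertex in $\cB$ belongs to $A$, so the two sets are disjoint.

Now let $k\ge2$ and $S^{k-1}=\cA\sqcup\cB$. For a $k$-dimensional face $F$ and $a\in S_F$, the set $R(a)$ lies in $S^{k-1}$ by \eqref{eq:nest}. Being connected, it lies in exactly one of $\cA$ and $\cB$, and we assign $a$ to that part. On $\partial F$ this agrees with the old assignment, because $a\in R(a)$ there. In particular, the assignments on different faces are consistent.

It remains to check that the new parts are closed. Suppose that $a_j\to a$ in $S_F$, with $R(a_j)\subset\cA$. Any limit point of a sequence $b_j\in R(a_j)$ lies in $R(a)\cap\cA$, so $R(a)\subset\cA$. The same holds for $\cB$, which completes the induction.
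\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Let $\xi,\eta\in[-1,1]^V$, with at least one of them in $\Omega$, and put $a=(\xi+\eta)/2$ and $d=(\xi-\eta)/2$. Then $|d_x|=1-|a_x|=\frac12(1-\xi_x\eta_x)$, and therefore
\begin{equation}\label{eq:mid}
\tH(\xi,\eta)=H(a)+\frac12d\cdot Jd+\sum_xq_x|d_x|.
\end{equation}
We claim that
\begin{equation}\label{eq:dom}
\tH(\xi,\eta)\ge H_\rho(a).
\end{equation}
Suppose first that $\rho=0$. We bound the part of $d\cdot Jd$ indexed by $V\setminus V_0$ using $\lambda$, and the rest term by term. This gives
\[
-\frac12d\cdot Jd\le\frac\lambda2\sum_{x\notin V_0}|d_x|
+\sum_{x\in V_0}|d_x|\bigg(\sum_{y\notin V_0}|J_{x,y}|+\frac12\sum_{y\in V_0}|J_{x,y}|\bigg)
\le\sum_xq_x|d_x|.
\]
If $\rho>0$, then $q_x\ge(\lambda+\rho)/2$ for all $x$, and $\rho\le\lambda$. Hence
\[
\frac12d\cdot Jd+\sum_xq_x|d_x|\ge\sum_x\Big(\frac\lambda2\big(|d_x|-d_x^2\big)+\frac\rho2|d_x|\Big)
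\ge\frac\rho2\sum_x\big(2|d_x|-d_x^2\big)=\frac\rho2\sum_x(1-a_x^2).
\]
This proves \eqref{eq:dom}.

Let $(\sigma,\tau)$ minimize $\tH$, and let $a$ be its midpoint. Then $\min H\ge\tH(\sigma,\tau)\ge H(a)$. Since $H(a)$ is the average of $H$ over the vertices of the face centered at $a$, all these vertices, including $\sigma$, are ground states. Thus $\min\tH=\min H$ and $\cM=\GS$, as in \cite{osky19}. By \eqref{eq:affine}, every minimizing pair is joined at height $\min H$ to a diagonal one.

To prove the lower bound in \eqref{eq:barrier}, take a single-spin-flip path of pairs from $(\sigma,\sigma)$ to $(\tau,\tau)$ on which $\tH\le E$, and interpolate it linearly. The function $\tH$ is affine on each segment, so it stays at most $E$. By \eqref{eq:dom}, the midpoints form a continuous path from $\sigma$ to $\tau$ on which $H_\rho\le E$, and Proposition~\ref{prp:round} applies. Minimizing over $\tau\in\GS$, subtracting $H(\sigma)$ and maximizing over $\sigma$ gives the lower bound in \eqref{eq:depth}.

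For the upper bounds, we rewrite \eqref{eq:mid} for $\sigma,\tau\in\Omega$ as
\begin{equation}\label{eq:avg}
\tH(\sigma,\tau)=\frac{H(\sigma)+H(\tau)}2+d\cdot Jd+\sum_xq_xd_x^2.
\end{equation}
If $\sigma$ and $\tau$ differ only at $x$, the last two terms add up to $q_x$. Hence we can follow any path in $\Omega$ by making each flip first in one argument and then in the other, at an extra height of at most $q_{\max}$. This proves \eqref{eq:barrier}.

Finally, given any pair $(\sigma,\tau)$, let $\zeta$ be its member of lower energy. By \eqref{eq:avg}, $H(\zeta)\le\tH(\sigma,\tau)+(\lambda-q_{\min})_+n$. We go to $(\zeta,\zeta)$ by \eqref{eq:affine}, and from there to a ground state by \eqref{eq:barrier}. This gives the upper bound in \eqref{eq:depth}.
\end{proof}

\begin{rmk}\label{rmk:no}
\begin{enumerate}[(i)]
\item The error $\kappa_\rho$ in \eqref{eq:barrier} is sharp up to an additive constant. Take $n$ even, $J_{x,y}=1$ for all $x\ne y$, $h=0$ and $q_x\equiv q\in[\frac12,1]$. Then $\lambda=1$, $\kappa_\rho=(1-q)n$ and $\Phi_H(-\one,\one)=n/2$. Starting from $(-\one,-\one)$, flip the spins of the two arguments alternately, in opposite orders. If $M=\sum_xa_x$, the two arguments disagree at $n-|M|$ vertices, and
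\[
\tH\le\frac{1-M^2}2+\frac n2-(1-q)(n-|M|)\le\frac n2-\kappa_\rho+\frac12.
\]
\item For ferromagnets, no pinning gains more than a factor of two: if all $J_{x,y}\ge0$ and all $q_x>0$, then $\GSCA\ge\GG/2$. Indeed, \eqref{eq:mid} gives $\tH(\xi,\eta)\ge\frac12(H(\xi\vee\eta)+H(\xi\wedge\eta))$ on $\Omega^2$, strictly if $\xi\ne\eta$. Let $\sigma$ attain $\GG>0$. Along a path from $(\sigma,\sigma)$ to a minimizing pair, both $\xi\vee\eta$ and $\xi\wedge\eta$ go from $\sigma$ to $\GS$, and only one of them moves at each step. When the first of them reaches the level $H(\sigma)+\GG$, the other has energy at least $H(\sigma)$, since otherwise its depth would exceed $\GG$. At that moment $\tH\ge H(\sigma)+\GG/2$.
\end{enumerate}
\end{rmk}

\section{Tunneling for the weakly pinned SCA}\label{sec:yes}

In this section, we show that the lower bounds of Theorem~\ref{thm:no} break down once $\lambda/2$ is replaced by any smaller positive multiple of $\lambda$.

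\begin{thm}\label{thm:yes}
For every $\alpha\in(0,\frac12)$, there are constants $c,C>0$ and a sequence of Ising models with $n\to\infty$, each satisfying $\max_x(|h_x|+\sum_y|J_{x,y}|)\le C$ and having a unique ground state $\sigma^*$, such that the following hold with $q_x\equiv\alpha\lambda$.
\begin{enumerate}[\rm(a)]
\item $\cM=\{\sigma^*\}$ and $\GSCA\le C$, whereas $\GG\ge cn$.
\item For some $\beta\le C\log n$, we have $(\PSCA)^t(\sigma,\sigma^*)\ge1-2/n$ for all $\sigma\in\Omega$ and all $t\ge n^C$.
\item Let $X_t$ be the Glauber dynamics started from the uniform distribution, with arbitrary inverse temperatures $\beta_t\ge0$ that may depend on the past. With probability at least $1-e^{-cn}$, we have $H(X_t)\ge H(\sigma^*)+cn$ for all $t\le e^{cn}$.
\end{enumerate}
\end{thm}

We first describe the models. Let
\[
b=\tfrac14\min\{\alpha,\tfrac12-\alpha\},\qquad A=2/b,
\]
and fix an integer $L\ge16A^2$ and an even integer $m\ge2^{12}A/b^3$. The only growing parameter is $N$, which is always assumed to be large.

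The set $V$ consists of $N$ blocks $B_1,\dots,B_N$ of size $m$, and a set $B_0$ of $LmN$ auxiliary vertices. In each block, put $u_x=1$ on half of the vertices and $u_x=-1$ on the other half. For $x\ne y$, the non-zero couplings and the fields are
\begin{align*}
J_{x,y}=J_{y,x}&=\begin{cases}
-1/m&[x,y\text{ in the same block}],\\
Au_xu_y/(mN)&[x,y\text{ in different blocks}],\\
Au_x/(LmN)&[x\text{ in a block},\ y\in B_0],
\end{cases}&
h_x&=\begin{cases}-bu_x&[x\notin B_0],\\ 2A/L&[x\in B_0].\end{cases}
\end{align*}
Let $\sigma^*$ be equal to $u$ on the blocks and to $1$ on $B_0$.

A block behaves like one large spin with values $\pm u$, and the state in which all blocks equal $-u$ is a deep trap. For the SCA, a block has a third state, in which it oscillates between $\one$ and $-\one$. Weak pinning makes this state cheaper than $-u$, so the blocks can leave the trap one at a time. The auxiliary spins supply the bias towards $+u$, but they respond so weakly that the Glauber dynamics is drawn towards $-u$ instead.

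For $1\le i\le N$, define the following functions of $\sigma$:
\begin{gather*}
s_i=\frac1m\sum_{x\in B_i}u_x\sigma_x,\qquad
\mu_i=\frac1m\sum_{x\in B_i}\sigma_x,\qquad
s=\frac1N\sum_is_i,\qquad Y=\frac1N\sum_i\mu_i^2,\\
\ell=\frac1{|B_0|}\sum_{x\in B_0}\sigma_x,\qquad
\varphi=A(s+\ell)-b,\qquad\varphi_i=\varphi-\frac{As_i}N.
\end{gather*}
A direct computation gives
\begin{equation}\label{eq:fields}
\tilde h_x=u_x\varphi_i-\mu_i+\frac{\sigma_x}m\quad[x\in B_i],\qquad
\tilde h_x=\frac AL(2+s)\quad[x\in B_0],
\end{equation}
and, with $G(s,\ell)=-\frac A2s^2-A(2+s)\ell+bs$,
\begin{equation}\label{eq:energy}
H=mN\bigg(G(s,\ell)+\frac Y2+\frac A{2N^2}\sum_is_i^2\bigg)-\frac N2.
\end{equation}

The indicator of each block is an eigenvector of $J$ with eigenvalue $-(1-1/m)$. On the orthogonal complement of these indicators, the three kinds of couplings give quadratic forms bounded below by $0$, $-A/N$ and $-A/\sqrt L\ge-1/4$, respectively. Hence $\lambda=1-1/m$, and $q=\alpha(1-1/m)$.

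The following lemma is the key to (a) and (b).

\begin{lem}\label{lem:down}
Let $\gamma=\min\{2b,A/L\}$. From every pair $(\sigma,\tau)\ne(\sigma^*,\sigma^*)$, one can lower $\tH$ by at least $\gamma$ by changing at most $2m$ of its $2n$ spins.
\end{lem}

\begin{proof}
If $\sigma_x=-1$ or $\tau_x=-1$ for some $x\in B_0$, we set both spins to $1$. Since $\tilde h_x\ge A/L$ everywhere, this lowers $\tH$ by at least $A/L$.

We may therefore assume that $\sigma=\tau=1$ on $B_0$. Let primes denote values at $\tau$. Then $\varphi_i,\varphi_i'\ge-b$, and these two numbers do not depend on the spins in $B_i$. As a function of those spins, $\tH$ equals a constant plus $mg_i$, where
\[
g_i=\frac12\mu_i\mu_i'+\bar q\,\delta_i-\frac12(s_i\varphi_i'+s_i'\varphi_i).
\]
Here $\bar q=q+1/m\in[\alpha,\alpha+b]$, and $\delta_i$ is the fraction of $B_i$ on which $\sigma\ne\tau$. We also note that
\[
|\mu_i|\le1-|s_i|,\qquad|\mu_i'|\le1-|s_i'|,\qquad\delta_i\ge\tfrac12|s_i-s_i'|.
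\]

\emph{Case 1: $1+\frac12(s_i+s_i')\le b$ for some $i$.} Then $s_i,s_i'<0$ and $|\mu_i\mu_i'|\le(1+s_i)(1+s_i')\le b^2$, so $g_i\ge-b^2/2-b\ge-2b$. Setting $\sigma=1$ and $\tau=-1$ on $B_i$ gives $g_i=\bar q-\frac12\le-3b$. This lowers $\tH$ by at least $mb\ge2b$.

\emph{Case 2: $1+\frac12(s_j+s_j')>b$ for all $j$.} Then, for every $i$,
\[
\frac{\varphi_i+\varphi_i'}2=\frac AN\bigg(1+\sum_{j\ne i}\Big(1+\frac{s_j+s_j'}2\Big)\bigg)-b\ge Ab-b\ge1.
\]
Choose a block $B_i$ on which $(\sigma,\tau)\ne(u,u)$, and put $v=1-s_i$ and $v'=1-s_i'$. By symmetry we may assume $v\le v'$, so that $v'\ge2/m$. Setting $\sigma=\tau=u$ on $B_i$ lowers $g_i$ by
\[
\frac12\mu_i\mu_i'+\bar q\,\delta_i+v\,\frac{\varphi_i+\varphi_i'}2+\frac{v'-v}2\,\varphi_i
\ge\frac v2+\frac{\alpha-b}2(v'-v)\ge bv'.
\]
This lowers $\tH$ by at least $2b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
The bound on the couplings and fields is clear. Put $k=2m$ and $z^*=(\sigma^*,\sigma^*)$. One flip changes $\tH$ by at most $\Lambda=2A+3$.

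(a) By Lemma~\ref{lem:down}, $z^*$ is the unique minimizer of $\tH$, so $\cM=\GS=\{\sigma^*\}$. Iterating the lemma gives $\GSCA\le k\Lambda$.

Let $\sigma^-$ be equal to $-u$ on the blocks and to $1$ on $B_0$. Since $G$ is decreasing in $\ell$,
\[
G(s,\ell)-G(-1,1)\ge b(1+s)-\frac A2(1+s)^2.
\]
Every path from $\sigma^-$ to $\sigma^*$ visits a configuration with $|1+s-b/A|\le1/(mN)$. By \eqref{eq:energy}, it follows that $\GG\ge mNb^2/(2A)-O(1)$.

(b) We use canonical paths, as in \cite{ds91}. For $z\ne z^*$, let $z^\downarrow$ be a pair obtained from $z$ by Lemma~\ref{lem:down}. The orbit $z,z^\downarrow,z^{\downarrow\downarrow},\dots$ reaches $z^*$ in at most $D=2n\Lambda/\gamma$ steps. A Hamming ball of radius $k$ in $\Omega^2$ has at most $K=(2n+1)^k$ elements.

Take $\beta=\gamma^{-1}\log(nK)$, and let $\nu\propto e^{-\beta\tH}$ be the corresponding probability measure on $\Omega^2$. Both marginals of $\nu$ equal the equilibrium distribution $\pi$ of $P=\PSCA$, and the law of either argument given the other is given by $P$. For every $w\in\Omega^2$,
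\begin{equation}\label{eq:mass}
\nu(\{z:\text{the orbit of $z$ contains }w\})\le\nu(w)\sum_{j\ge0}(Ke^{-\beta\gamma})^j=\frac{\nu(w)}{1-1/n}.
\end{equation}
Taking $w=z^*$ gives $\pi(\sigma^*)\ge1-1/n$.

Let $f$ be a function on $\Omega$, regarded as a function of the first argument of a pair. By the Cauchy--Schwarz inequality along orbits and by \eqref{eq:mass},
\[
\Var_\pi f\le\sum_z\nu(z)\big(f(z)-f(z^*)\big)^2\le2D\sum_{w\ne z^*}\nu(w)\big(f(w)-f(w^\downarrow)\big)^2.
\]
Join $w$ to $w^\downarrow$ by a shortest path, which has at most $k$ edges. Each pair on it has weight at least $e^{-\beta k\Lambda}\nu(w)$, and each edge of the hypercube $\Omega^2$ is used by at most $K$ choices of $w$. Thus
\[
\Var_\pi f\le2DkKe^{\beta k\Lambda}\sum_{\text{edges }\{z,z'\}}\big(\nu(z)\wedge\nu(z')\big)\big(f(z)-f(z')\big)^2.
\]
The edges that flip a spin of the second argument contribute nothing. Those that flip $\sigma_x$ contribute at most
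\[
2\,\mE_\nu\Var\big(f\mid\tau,(\sigma_y)_{y\ne x}\big)\le2\,\mE_\nu\Var(f\mid\tau)=2(\Var_\pi f-\Var_\pi Pf).
\]
Therefore $\Var_\pi Pf\le(1-1/\Theta)\Var_\pi f$, where $\Theta=4nDkKe^{\beta k\Lambda}=n^{O(1)}$. Applying this $t$ times to the indicator of $\sigma^*$, we get
\[
|P^t(\sigma,\sigma^*)-\pi(\sigma^*)|\le\pi(\sigma)^{-1/2}e^{-t/(2\Theta)}.
\]
Since $\pi(\sigma)\ge4^{-n}e^{-2n\beta\Lambda}$, the right-hand side is at most $1/n$ for $t\ge n^C$.

(c) We use a standard drift estimate (cf.\ \cite{h82}). Let $Z_t$ be an adapted process whose increments satisfy $|\Delta Z_t|\le C_1/n$, and let $S$ be a stopping time. Suppose that $\mE[\Delta Z_t\mid\mathcal F_t]\le-c_1/n$ whenever $t<S$ and $Z_t\in[z_1,z_2]$. Then, with $\theta=\min\{1/C_1,c_1/C_1^2\}$,
\begin{equation}\label{eq:drift}
\mathbb P\big(Z_0\le z_1\text{ and }Z_t>z_2\text{ for some }t\le T\wedge S\big)\le(1+eT)\,e^{-\theta n(z_2-z_1)}.
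\end{equation}
To see this, stop $e^{\theta n(Z_t-z_1)}$ at $S$ or when $Z_t$ first exceeds $z_2$. Its conditional mean does not increase when $Z_t\in[z_1,z_2]$, because $e^y\le1+y+y^2$ for $|y|\le1$. It increases by at most $e$ when $Z_t<z_1$. Markov's inequality gives \eqref{eq:drift}.

Under the Glauber dynamics, both $Y$ and $\varphi$ have increments $O(1/n)$. Initially their means are $1/m$ and $-b$. By Hoeffding's inequality, $Y\le3/m$ and $\varphi\le-3b/4$ at time $0$, except with probability exponentially small in $n$.

We first control $Y$. Match the vertices of $B_i$ into pairs $x,x'$ with $u_x=-u_{x'}$. By \eqref{eq:fields},
\[
\tilde h_x+\tilde h_{x'}=-\frac{2m\mu_i-\sigma_x-\sigma_{x'}}m.
\]
Since $m\mu_i$ is an integer, $\mu_i(\tilde h_x+\tilde h_{x'})\le0$. The sum $\tanh y+\tanh y'$ has the sign of $y+y'$, so $\mu_i\sum_{x\in B_i}\tanh(\beta\tilde h_x)\le0$ for every $\beta\ge0$. Consequently,
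\[
n\,\mE[\Delta Y\mid\mathcal F_t]\le\frac1N\sum_i\sum_{x\in B_i}\bigg(\frac{2\mu_i}m\big(\tanh(\beta_t\tilde h_x)-\sigma_x\big)+\frac4{m^2}\bigg)\le-2Y+\frac4m.
\]
Let $S$ be the first time at which $Y>4/m$. By \eqref{eq:drift} with $[z_1,z_2]=[3/m,4/m]$, we have $S>e^{cn}$ for a small $c>0$, except with exponentially small probability.

Next, we control $\varphi$. By \eqref{eq:fields},
\[
n\,\mE[\Delta\varphi\mid\mathcal F_t]=-(\varphi+b)+\frac A{mN}\sum_{x\notin B_0}\Big(\tanh(\beta_tu_x\tilde h_x)+\tanh\big(\beta_t\tfrac AL(2+s)\big)\Big).
\]
Suppose that $t<S$ and $\varphi\in[-3b/4,-b/2]$. If $x\in B_i$ and $|\mu_i|\le b/8$, then
\[
u_x\tilde h_x\le-\frac b2+\frac AN+\frac b8+\frac1m\le-\frac b8\le-\frac{3A}L,
\]
so the summand is non-positive, whatever $\beta_t$ is. The remaining blocks form a fraction at most $64Y/b^2\le256/(mb^2)$, and each summand is at most $2$. Therefore
\[
n\,\mE[\Delta\varphi\mid\mathcal F_t]\le-\frac b4+\frac{512A}{mb^2}\le-\frac b8.
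\]
By \eqref{eq:drift}, after decreasing $c$, we have $\varphi\le-b/2$ for all $t\le e^{cn}$ with probability at least $1-e^{-cn}$.

Finally, $\varphi\le0$ implies $s+\ell\le1$, and then
\[
G(s,\ell)-G(1,1)\ge(A-b)(2-s-\ell)\ge A-b.
\]
By \eqref{eq:energy}, this gives $H(X_t)-H(\sigma^*)\ge mN=n/(L+1)$.
\end{proof}

\begin{rmk}
By Theorem~\ref{thm:no} and \eqref{eq:kappa}, every $\qvec$ satisfying \eqref{eq:pin} has $\GSCA\ge cn-C$ on these same models. The barrier therefore reappears when the pinning is raised from $\alpha\lambda$ to $\lambda/2$. By Remark~\ref{rmk:no}(ii), no ferromagnet satisfies (a).
\end{rmk}

\section{Comparisons on max-cut and spin glasses}

We close by applying our results to the two problems simulated in \cite[Section 4]{source}, where $q_x\equiv\lambda/2$.

For the spin glass on the complete graph with independent standard normal couplings, a given set of $k$ vertices contains no frustrated triple with probability $2^{-\binom{k-1}2}$. Union bounds give $\omega=O(\log n)$ and $J_*=O(\sqrt{\log n})$ with high probability. Hence
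\[
\GSCA\ge\GG-O(\log^{3/2}n).
\]
The possible gain is much less than the typical cost of one flip, which is of order $\sqrt n$.

For max-cut, $-J$ is the adjacency matrix of a graph and $h=0$. Every triangle is frustrated, so $\omega\le2$ and $\GSCA\ge\GG-1$ on every graph. On dense random graphs the SCA does much worse than this bound, because it has an oscillating trap with no counterpart in $H$.

\begin{thm}\label{thm:cut}
Fix $p\in(0,1)$ and $\alpha\in[\frac12,1]$. For max-cut on the Erd\H os--R\'enyi graph $G(n,p)$ with $q_x\equiv\alpha\lambda$, with probability tending to one,
\[
\GSCA=\frac{(1-\alpha)^2}2\,pn^2+O(n^{3/2}),\qquad\GG=O(n^{3/2}).
\]
\end{thm}

\begin{proof}
With probability tending to one, the operator norm of $J+p\one\one^{\mathsf T}$ is $O(\sqrt n)$ \cite{fk81}. On this event, $\lambda=pn+O(\sqrt n)$ and $H(\sigma)=\frac p2(\sum_x\sigma_x)^2+O(n^{3/2})$, uniformly in $\sigma$.

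By alternating upward and downward flips for as long as possible, we can join any $\sigma$ and $\tau$ by a path on which the absolute magnetization exceeds its larger endpoint value by at most $2$. Hence $\Phi_H(\sigma,\tau)\le H(\sigma)\vee H(\tau)+O(n^{3/2})$, which proves the bound on $\GG$.

For a pair $(\sigma,\tau)$, let $\bar a$, $\bar d$ and $\delta$ be the averages of $a_x$, $d_x$ and $|d_x|$ over $V$. Then $\delta\ge|\bar d|$, and by \eqref{eq:mid},
\begin{equation}\label{eq:mf}
\frac{\tH(\sigma,\tau)}{pn^2}=\frac{\bar a^2}2-\frac{\bar d^2}2+\alpha\delta+O(n^{-1/2}).
\end{equation}
At $(\one,-\one)$ the main term is $\alpha-\frac12$. Any path from this pair to the diagonal visits a pair with $\bar d=\alpha+O(1/n)$, where the main term is at least $\alpha^2/2-O(1/n)$. Every minimizing pair is joined to the diagonal at minimal height, so this proves the lower bound on $\GSCA$.

For the upper bound, start from any pair. Repeatedly choose two vertices at which the arguments disagree, and set their spins to $(1,1)$ and $(-1,-1)$. This preserves $\bar a$, and the intermediate flip changes \eqref{eq:mf} by $O(n^{-1/2})$. At first, choose vertices with opposite values of $d_x$. This preserves $\bar d$ and lowers $\delta$, until $\delta=|\bar d|$. After that, $\delta=|\bar d|$ decreases to zero, a last single vertex being set arbitrarily.

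In this second stage, the function $\alpha\delta-\delta^2/2$ rises by at most $(1-\alpha)^2/2$. Since $\alpha\ge\frac12$, it ends no higher than it began. From the diagonal pair so reached, \eqref{eq:barrier} gives a path to a ground state with an extra height of at most $\GG+\alpha\lambda=O(n^{3/2})$.
\end{proof}

\begin{rmk}
\begin{enumerate}[(i)]
\item At $\alpha=\frac12$, the constant in \eqref{eq:old} is $\Gamma_0\sim\frac32pn^2$, while $\GSCA\sim\frac18pn^2$. For this problem, the constant of \cite{source} is thus optimal up to a factor of $12$. Doubling the pinning lowers the optimal constant to $O(n^{3/2})$.
\item For $\alpha<\frac12$, \eqref{eq:mf} shows that the minimizing pairs are close to $\pm(\one,-\one)$, so the SCA anneals to an almost empty cut. Weak pinning is therefore not a general recipe. It would be interesting to find a natural class of problems on which it is correct and also gives the speed-up of Theorem~\ref{thm:yes}.
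\end{enumerate}
\end{rmk}

\end{document}
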